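# How Accurately Do $l$ Contours Locate the Mode? Sharp Bounds for Random Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampler of Fu and Wang (2002) sorts $n$ uniform points of a $k$-dimensional cube by the height of a density, splits them into $l$ contours, and offers a point of the top contour as an approximate mode. We find, up to constant factors, the smallest worst-case error attainable from the points and their contour labels. The dimension is fixed, the log-density has Hölder smoothness $s>2$, and the global mode is unique, interior and nondegenerate. With contours of equal size the optimal error is $l^{-(s-1)/k}+(nl)^{-(s-1)/(s-2+2k)}$. With the best sizes fixed in advance it is $(nl)^{-(\sigma-1)/(\sigma-2+k)}+n^{-2(s-1)/(s-2+2k)}$, where $\sigma=\min(s,2l-1)$. Thus $l$ contours can exploit at most $2l-1$ derivatives. A convex program attains both rates. When the complete ranking is available, no non-adaptive design has a better rate than uniform random points, and a regular grid is polynomially worse if $k\ge2$. The lower bounds do not cover estimators that use individual density values.

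**Keywords:** contourization, approximate maximum likelihood estimate, minimax lower bound, rank-based optimization, uniform spacings

**AMS Subject Classification:** Primary 65C05, 62C20, Secondary 62G30, 90C56

## 1. Introduction

Fu and Wang (2002) discretize a density $f$ on a $k$-dimensional cube by drawing $n$ uniform points, sorting them by the value of $f$, and dividing the list into $l$ groups of equal size, called contours. Their Remark 4 proposes any point of the highest contour as an approximate maximum likelihood estimate (AMLE) or posterior mode. That contour fills a region of volume about $1/l$, so a typical point of it misses the mode by order $l^{-1/k}$. Three questions arise:

1. How much better can one do with the same contours?
2. How much more is gained by choosing the contour sizes freely?
3. Would another set of $n$ points be better than a uniform random one?

The closest results come from parallel black-box optimization. The best of $n$ uniform points has error of order $n^{-1/k}$. Meunier et al. (2020) showed that averaging several of the best points improves on this for the sphere function, and Meunier et al. (2021) treated general nondegenerate optima. For smoothness $s$, their Theorem 1 gives root mean square error $O(n^{-(\alpha-1)/(k+2\alpha-4)})$, where $\alpha=\min(s,3)$. This is the best rate we know of in the literature for a non-iterative, rank-based method on such functions.

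Several related ideas are established elsewhere. Malherbe and Vayatis (2016) use polynomials consistent with a ranking in a sequential optimizer. Fournier and Teytaud (2011) and Jamieson and Nowak (2011) bound the information in a ranking by counting cells of an arrangement. Ellenberg and Jain (2019) discuss the $n^{-2}$ scale of near ties in ordinal embedding. Pan, Xia and Chan (2026) recover a gradient direction from one ranked batch. Estimating a single boundary from labelled points is classical (Korostelev and Tsybakov, 1993).

We answer the three questions for fixed $k$, over the class of $s$-smooth log-densities with a nondegenerate global mode defined in Section 2. The estimator sees the points and their contours, but not the individual values of $f$. For equal contours, the minimax error has order
$$l^{-\frac{s-1}{k}}+(nl)^{-\frac{s-1}{s-2+2k}}.\tag{1}$$
If $l\le n^{k/(s-2+k)}$, this order remains optimal when the estimator also sees the contour probabilities, that is, the whole discretized distribution of Fu and Wang. For the best contour sizes fixed in advance, the order is
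$$(nl)^{-\frac{\sigma-1}{\sigma-2+k}}+n^{-\frac{2(s-1)}{s-2+2k}},\qquad \sigma=\min(s,2l-1).\tag{2}$$
Both statements are uniform in $2\le l\le n$.

Averaging the best points uses two contours. By (2), two contours allow the strictly better rate $n^{-(\alpha-1)/(k+\alpha-2)}$, and no more. Each additional contour makes two more derivatives usable. With the complete ranking, the exponent tends to $2$ as $s\to\infty$ in every dimension, whereas on a regular grid it stays below $2/k$.

Section 2 gives the model and three lemmas. Section 3 constructs the estimator, and Section 4 constructs the examples behind the lower bounds. Section 5 deduces (1) and (2). Section 6 treats other designs, and Section 7 discusses the scope of the results.

## 2. Notations and Preliminary Results

Let $S=[-1/2,1/2]^k$, let $\mu$ be Lebesgue measure, and let $v_k$ be the volume of the unit ball. Fix $s>2$. The Hölder norm $\|V\|_s$ on $S$ is the largest supremum norm of a derivative of order at most $\lceil s\rceil-1$, plus the largest Hölder constant, with exponent $s-\lceil s\rceil+1$, of a derivative of order $\lceil s\rceil-1$.

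We consider densities $f\propto e^{-V}$ with $V$ in the class $\mathcal V$ defined by three conditions.

- **(A1)** $\|V\|_s\le M$.
- **(A2)** There is $\theta=\theta(V)$ with $|\theta|\le1/4$ such that $V(x)-V(\theta)\ge|x-\theta|^2/M$ on $S$.
- **(A3)** Every level set of $V$ has measure zero.

Secondary modes are allowed. We take $M\ge M_0(k,s)$, so that for some $\eta=\eta(k,s)>0$,
$$|x_0|\le 1/5,\ \ \|\varphi\|_s\le\eta\quad\Longrightarrow\quad |x-x_0|^2+\varphi(x)\ \text{ is strictly convex and lies in }\mathcal V.\tag{3}$$

Let $X_1,\dots,X_n$ be independent and uniform on $S$. List them as $X_{(1)},\dots,X_{(n)}$ by increasing $V$, so that rank 1 has the highest density. A scheme with $l$ contours is a nonrandom set $R\subset\{1,\dots,n-1\}$ of $l-1$ *cuts*. The *data* consist of $X_1,\dots,X_n$ and, for each $r\in R$, the set $A_r$ of indices of the $r$ best points. Equal contours correspond to
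$$R_{\rm eq}=\{u,2u,\dots,(l-1)u\},\qquad u=n/l\in\mathbb N.$$

Fix $1\le p<\infty$ and define
$$\mathcal R(n,R)=\inf_{\hat\theta}\ \sup_{V\in\mathcal V}\big(\mathbb E|\hat\theta-\theta(V)|^p\big)^{1/p},$$
where $\hat\theta$ ranges over measurable functions of the data. By Jensen's inequality, randomized estimators do no better. Positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $k,s,M,p$.

Put $F(t)=\mu\{V-V(\theta)\le t\}$ and $U_{(r)}=F(V(X_{(r)})-V(\theta))$. By (A3) these are uniform order statistics. After adjoining an independent gamma variable $\Gamma_{n+1}$, we may write $U_{(r)}=\Gamma_r/\Gamma_{n+1}$, where the $\Gamma_r$ are partial sums of independent standard exponentials. Given $U_{(r)}$, the larger observations are uniform on $[U_{(r)},1]$. Hence, for $w\le1/2$,
$$\mathbb P\big(U_{(r)}\le w,\ U_{(r+1)}-U_{(r)}\le\varepsilon\big)\le2n\varepsilon\,\mathbb P(U_{(r)}\le w).\tag{4}$$

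In this section and the next, $\sigma$ is either $s$ or an odd integer in $[3,s)$, and
$$d=\lceil\sigma\rceil-1,\qquad J=\lceil d/2\rceil.$$
We write $d\omega$ for the uniform probability on the unit sphere, which is $\{-1,1\}$ if $k=1$. The first lemma is a finite-order form of the Morse lemma.

**LEMMA 1** *For each $V\in\mathcal V$ there is a polynomial map $T(z)=\theta+Az+O(|z|^2)$, with degree, coefficients and $\|A^{-1}\|$ bounded by $C$, for which the following hold.*

1. *$W(z):=V(T(z))-V(\theta)=|z|^2+O(|z|^\sigma)$ for $|z|\le c$.*
2. *Let $X$ be uniform on $S$. On the event $V(X)-V(\theta)\le c$, write $X=T(Z)$ using the local inverse of $T$. On this event, $(W(Z),Z/|Z|)$ has density*
$$\tfrac k2\,\kappa\,t^{k/2-1}(1+o(1)),\qquad\kappa=v_k|\det A|,$$
*with respect to $dt\,d\omega$. The $o(1)$ is uniform in $V$ and $\omega$ as $t\to0$.*

**Proof:**

1. By (A2), $\nabla V(\theta)=0$ and $\nabla^2V(\theta)\succeq2I/M$. Let $Q$ be the Taylor polynomial of $V-V(\theta)$ of degree $d$ at $\theta$. Its remainder is $O(|x-\theta|^\sigma)$. Start with $T(z)=\theta+Az$, where $A=(\nabla^2V(\theta)/2)^{-1/2}$. Suppose that
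$$Q(T(z))=|z|^2+Q_i(z)+O(|z|^{i+1}),$$
with $Q_i$ homogeneous of degree $i\ge3$. By Euler's identity, substituting $z-\nabla Q_i(z)/(2i)$ for $z$ removes $Q_i$ and leaves the lower-order terms unchanged. Doing this for $i=3,\dots,d$ proves the claim.

2. The map $T$ is a diffeomorphism on a ball of radius $c$. By (A2), its image contains all sufficiently low sublevel sets of $V$. Since $\nabla W(0)=0$ and $\nabla^2W(z)=2I+o(1)$ uniformly, we have $\partial_\rho W(\rho\omega)=2\rho(1+o(1))$. The change of variables $t=W(\rho\omega)$ gives the density
$$kv_k\,|\det DT(\rho\omega)|\,\rho^{k-1}/\partial_\rho W(\rho\omega),$$
which has the stated form. ■

Let $\mathcal H$ be the space of polynomials of degree at most $d$ that have mean zero on every sphere centered at the origin. Give it the Euclidean norm of the coefficients. The next lemma is the reason that each cut is worth two derivatives.

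**LEMMA 2** *Let $\Lambda_j=\{\rho>0:0.9\cdot4^j\le\rho^k\le3\cdot4^j\}$ for $1\le j\le J$. There is $c_1>0$ with the following property. For every $H\in\mathcal H$ of norm one there is an index $j$ such that, for independent uniform directions $\omega,\omega'$,*
$$\mathbb P\big(H(\rho\omega)-H(\rho\omega')\ge c_1\big)\ge c_1\qquad\text{for all }\rho\in\Lambda_j.$$

**Proof:** The intervals $\Lambda_j$ are disjoint, and every $H\in\mathcal H$ has $H(0)=0$. Suppose $H$ vanishes on spheres of radii $\rho_j\in\Lambda_j$, $j=1,\dots,J$. Then it has $2J+1>d$ zeros on each line through the origin, so $H=0$.

By compactness, $\max_j\max_\omega|H(\rho_j\omega)|\ge c$ for all $H$ of norm one and all such radii. Thus for each such $H$ there is one $j$ with $\max_\omega|H(\rho\omega)|\ge c$ throughout $\Lambda_j$, since otherwise we could choose a violating radius in every interval.

On each of these spheres $H$ has mean zero, so its maximum exceeds its minimum by at least $c$. Its Lipschitz constant there is at most $C$. Caps of a fixed size around a maximizer and a minimizer give the result. ■

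For a positive integer $N$, define the rank bands $I_j=[4^jN,\,2\cdot4^jN]$, $1\le j\le J$.

**LEMMA 3** *Suppose that $3\cdot4^JN\le n$ and that $I_j$ contains at least $L\ge1$ cuts. Let $1\le\nu\le N/4$ be an integer. With probability at least $1-Ce^{-c\nu}$ there are $\nu$ disjoint pairs of ranks $(a,b)$, all within $N/4$ of $I_j$, such that*
$$a\le r<b\ \text{ for some }r\in R,\qquad \Gamma_b-\Gamma_a\le64\nu^2/L.$$

**Proof:** If $L\ge16\nu$, take at least $L/2$ cuts of the same parity in $I_j$. The pairs $(r,r+1)$ are disjoint and their gaps are independent exponentials. Each gap is at most $16\nu/L$ with probability at least $8\nu/L$. The expected number of such gaps is at least $4\nu$, and Chernoff's bound applies.

If $L<16\nu$, take one cut $r\in I_j$ and the pairs $(r+1-i,r+i)$, $1\le i\le\nu$. All their gaps are bounded by one sum of $2\nu-1$ exponentials. With probability at least $1-e^{-c\nu}$, that sum is at most $4\nu\le64\nu^2/L$. ■

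## 3. The Algorithm

Suppose that each band $I_1,\dots,I_J$ contains at least $L\ge1$ cuts. Put $h=(N/n)^{1/k}$ and assume $h\le h_0$. The constants $K,K',h_0$ depend only on $k,s,M$. They are chosen in that order, the first two large and the last small.

### 3.1. *Localization*

Let $r$ be the first cut in $I_1$, and let $\bar x$ be the point whose index is smallest in $A_r$. Let $B$ be the closed ball with center $\bar x$ and radius $Kh$.

### 3.2. *Fitting*

Call a polynomial $P(x)=\sum_{1\le|\gamma|\le d}p_\gamma(x-\bar x)^\gamma$ *admissible* if
$$|p_\gamma|\le M\ \text{ for all }\gamma,\qquad|\nabla P(\bar x)|\le K'h,\qquad\nabla^2P(\bar x)\succeq I/M,\tag{5}$$
and if
$$P(X_i)\le P(X_{i'})+K'h^\sigma\tag{6}$$
whenever $X_i,X_{i'}\in B$ and some cut $r$ has $i\in A_r$ and $i'\notin A_r$.

These constraints define a compact convex set whose dimension does not depend on $n$ or $l$. If it is nonempty, select its element of least coefficient norm.

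### 3.3. *Minimization*

For small $h_0$, (5) implies $\nabla^2P\succeq I/(2M)$ on $B$. Let $\hat\theta$ be the unique minimizer of $P$ on $B$. If no polynomial is admissible, put $\hat\theta=\bar x$.

**THEOREM 1** *Under the assumptions of this section, every $V\in\mathcal V$ satisfies*
$$\big(\mathbb E|\hat\theta-\theta|^p\big)^{1/p}\le C\Big(h^{\sigma-1}+\frac h{NL}+e^{-cN}\Big).$$

**Proof:** The error is always bounded by $C$, so we may assume $N\ge4$.

*Step 1: feasibility.* By Chernoff's bound, outside an event of probability $Ce^{-cN}$,
$$\Gamma_{n+1}\ge n/2,\qquad|nU_{(r)}/r-1|\le0.01\quad(N\le r\le n).\tag{7}$$
Assume (7). By Lemma 1 and (A2), all points of rank at most $3\cdot4^JN$ lie within $Ch$ of $\theta$. For large $K$, the ball $B$ therefore contains these points and $\theta$. For large $K'$ and small $h_0$, the Taylor polynomial of $V-V(\bar x)$ of degree $d$ at $\bar x$ satisfies (5) and (6). So an admissible polynomial exists.

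*Step 2: near ties across cuts.* Define $h_*\asymp h$ by $\kappa h_*^k=N/n$. For a rank $a$ within $N/4$ of $I_j$, write
$$X_{(a)}=T(h_*y_a),\qquad\omega_a=\frac{y_a}{|y_a|},\qquad\rho_a=\frac{(V(X_{(a)})-V(\theta))^{1/2}}{h_*}.$$
Lemma 1 gives $\rho_a^k=(nU_{(a)}/N)(1+o(1))$ as $h\to0$. By (7), $\rho_a\in\Lambda_j$ when $h_0$ is small. Lemma 1 also gives $\big||y_a|-\rho_a\big|\le Ch^{\sigma-2}$.

Fix an integer $1\le\nu\le N/4$. Outside an event of probability $Ce^{-c\nu}$, Lemma 3 supplies $\nu$ pairs for each band. Select them using only the variables $\Gamma_r$. On $\Lambda_j$, the derivative of $\rho\mapsto F(h_*^2\rho^2)$ has order $N/n$. Hence every selected pair has $\rho_b-\rho_a\le C\nu^2/(NL)$, and
$$|y_a-\rho_a\omega_a|+|y_b-\rho_a\omega_b|\le C\varepsilon,\qquad\varepsilon:=h^{\sigma-2}+\frac{\nu^2}{NL}.\tag{8}$$

*Step 3: the pairs detect every element of $\mathcal H$.* Condition on all the $\Gamma_r$. By Lemma 1, the selected directions are then independent, with densities at least $1/2$. Fix $H\in\mathcal H$ of norm one. By Lemma 2, the probability that no pair has $H(\rho_a\omega_a)-H(\rho_a\omega_b)\ge c_1$ is at most $(1-c_1/4)^\nu$.

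Apply this to a fixed, sufficiently fine finite net of the unit sphere of $\mathcal H$. Outside another event of probability $Ce^{-c\nu}$, we obtain
$$\max_{(a,b)}\big[H(\rho_a\omega_a)-H(\rho_a\omega_b)\big]\ge\frac{c_1}2\|H\|\qquad\text{for all }H\in\mathcal H.\tag{9}$$

*Step 4: every admissible polynomial is almost stationary at $\theta$.* Let $P$ be admissible. Let $G(y)$ consist of the terms of degrees $1,\dots,d$ in $h_*^{-2}P(T(h_*y))$. By (5), $|\nabla P(\theta)|\le Ch$, and all coefficients of $G$ are bounded by $C$. On bounded sets, the omitted terms of higher degree are $O(h^{d-1})=O(h^{\sigma-2})$.

Constraint (6) applies to every selected pair and gives $G(y_a)-G(y_b)\le Ch^{\sigma-2}$. By (8),
$$G(\rho_a\omega_a)-G(\rho_a\omega_b)\le C\varepsilon.$$

The spherical average of $G$ is a polynomial in $|y|^2$. Subtracting it leaves some $H\in\mathcal H$ and does not change the last difference. Thus (9) gives $\|H\|\le C\varepsilon$. Since
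$$\nabla H(0)=\nabla G(0)=A^{\mathsf T}\nabla P(\theta)/h_*,$$
we conclude that $|\nabla P(\theta)|\le Ch\varepsilon$.

Strong convexity on $B$ and $P(\hat\theta)\le P(\theta)$ imply $|\hat\theta-\theta|\le4M|\nabla P(\theta)|$. We have proved
$$\mathbb P\Big(|\hat\theta-\theta|>C\Big(h^{\sigma-1}+\frac{h\nu^2}{NL}\Big)\Big)\le Ce^{-c\nu},\qquad1\le\nu\le N/4.$$
Sum these tail bounds, using $|\hat\theta-\theta|\le C$ on the exceptional event for $\nu=\lfloor N/4\rfloor$. ■

**REMARK 1** Only the ordering enters the algorithm. Theorem 1 therefore applies whenever $f$ is a strictly decreasing function of some $V\in\mathcal V$.

## 4. Examples

The lower bounds rest on three families of smooth, strictly log-concave densities. We use two forms of the standard two-point argument (see Tsybakov, 2009, Chapter 2).

- **(a)** Suppose that $V,V'\in\mathcal V$, applied to the same points, give the same data with probability at least $1/2$. By the triangle inequality, the minimax risk is then at least $|\theta(V)-\theta(V')|/4$.
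- **(b)** Let $\mathbb Q$ be a joint law of the function, the points and any auxiliary variables. Suppose that an injective, measure-preserving map defined on an event $E$ leaves the data unchanged and moves the mode by at least $\delta$. Then every estimator has $\mathbb Q(|\hat\theta-\theta|\ge\delta/2)\ge\mathbb Q(E)/2$, because it errs by at least $\delta/2$ at each point of $E$ or at its image.

Fix a smooth $\chi:\mathbb R^k\to[0,1]$ that is supported in the open unit ball and equals one for $|x|\le1/2$. Let $N_h$ be the number of points with $|X_i|<h$, and let $e_1$ be the first coordinate vector.

**EXAMPLE 1 (A local tilt)** For $0<h\le1/20$, $|x_0|\le1/5$ and $0\le\delta\le c_0h^{s-1}$, put
$$V_{x_0,\delta}(x)=|x-x_0|^2+\delta\,\langle x-x_0,e_1\rangle\,\chi\big((x-x_0)/h\big).\tag{10}$$
The perturbation has Hölder norm at most $C\delta h^{1-s}$, so (3) applies for a small $c_0\le1$. The mode is $x_0-\delta e_1/2$. By strict convexity, $V_{x_0,\delta}<h^2$ on $\{|x-x_0|<h\}$. Outside this ball it equals $|x-x_0|^2$. So the tilt can change the order of two points only if both lie in the ball.

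We claim that
$$\mathcal R(n,R_{\rm eq})\ge c\,(nl)^{-\frac{s-1}{s-2+2k}},\tag{11}$$
and that every scheme with $l$ contours satisfies
$$\mathcal R(n,R)\ge c\max\Big\{(nl)^{-\frac{s-1}{s-2+k}},\ n^{-\frac{2(s-1)}{s-2+2k}}\Big\}.\tag{12}$$

**Proof:** Compare $V_{0,0}$ with $V_{0,\delta}$, taking ranks under the former. If two points with $|x|<|x'|$ change order, then $|x'|^2-\delta|x'|\le|x|^2+\delta|x|$, so $|x'|-|x|\le\delta$.

A change of $A_r$ therefore requires $|X_{(r+1)}|<h$ and $|X_{(r+1)}|-|X_{(r)}|\le\delta$. In that case $U_{(r)}\le v_kh^k$ and $U_{(r+1)}-U_{(r)}\le C\delta h^{k-1}$. Summing (4) over the cuts gives
$$\mathbb P(\text{the data differ})\le Cn\delta h^{k-1}\,\mathbb E\,\#(R\cap[1,N_h]).\tag{13}$$

For $R_{\rm eq}$ the expectation is at most $v_klh^k$. For every $R$ it is at most $l$, and also at most $v_knh^k$. In these three cases, let $20h$ equal, respectively,
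$$(nl)^{-1/(s-2+2k)},\qquad(nl)^{-1/(s-2+k)},\qquad n^{-2/(s-2+2k)}.$$
With $\delta=ch^{s-1}$ and $c$ small, (13) is at most $1/2$. Now apply (a). ■

**EXAMPLE 2 (A tilt hidden from the contour probabilities)** Take equal contours, and give the estimator the sum of $e^{-V}$ over each contour as well. These sums determine the contour probabilities of Fu and Wang. We claim that the minimax risk is still at least
$$c\,l^{-(s-1)/k}.\tag{14}$$

**Proof:** Put $h=l^{-1/k}/20$ and $\delta=ch^{s-1}$. For $\beta$ uniform on $[-\delta,\delta]^2$, define
$$e^{-V_\beta(x)}=e^{-|x|^2}+(\beta_1x_1+\beta_2h)\chi(x/h).$$
For small $c$, (3) applies. The mode is $\xi e_1$, where $\xi$ is the root near zero of $2\xi e^{-\xi^2}=\beta_1$.

By Markov's inequality, $N_h\le u$ with probability at least $9/10$. On this event, all points with $|X_i|<h$ belong to the top contour. The contours and all sums but the top one then do not depend on $\beta$. Put
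$$\lambda=\frac{\sum_i\langle X_i,e_1\rangle\chi(X_i/h)}{h\sum_i\chi(X_i/h)}\in[-1,1],$$
with $0/0=0$. The translation $\beta\mapsto\beta+(\delta/2)(1,-\lambda)$ also preserves the top sum, and it moves the mode by at least $\delta/4$. Apply (b) to the event $\{N_h\le u,\ \|\beta\|_\infty\le\delta/2\}$, which has probability at least $9/40$. ■

**EXAMPLE 3 (Sliding spheres)** Let $m=l-1$ and suppose that $2m+1<s$. We claim that every scheme with $l$ contours satisfies
$$\mathcal R(n,R)\ge c\,n^{-2m/(2m-1+k)}.\tag{15}$$

The idea is to move the mode while holding fixed the level sets that separate the contours. Those level sets are random, so the alternative must depend on the sample. Size-biasing the spacings makes such an alternative measure preserving.

**Proof:** By (12), we may assume that $n$ is large.

*Step 1: the family.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ supported in $[-1/16,1/16]$, with $\zeta(0)=1$. For $\beta\in[-\tau,\tau]^{m+1}$, put
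$$\psi_\beta(t)=\zeta(t)\sum_{i=0}^m\beta_it^i.$$
Define $V_\beta(x)$ to be the solution $t$ of
$$t-|x-\psi_\beta(t)e_1|^2=0.$$
For a small constant $\tau$, the left side has $t$-derivative at least $1/2$. The solution is therefore unique and smooth in $(x,\beta)$. Since $V_0(x)=|x|^2$, decreasing $\tau$ ensures that (3) applies. We also arrange that $|\psi_\beta|\le1/4$ and $|\frac d{d\rho}\psi_\beta(\rho^2)|\le1/2$.

The minimum of $V_\beta$ is zero and is attained at $\beta_0e_1$. Its sublevel sets are
$$\{V_\beta\le t\}=S\cap\{x:|x-\psi_\beta(t)e_1|\le\sqrt t\}.\tag{16}$$
For $t\le1/16$ this ball lies in $S$, and for larger $t$ it is centered at the origin. Hence $F$ does not depend on $\beta$.

Put
$$h=n^{-1/(2m-1+k)},\qquad N=\lceil nh^k\rceil,\qquad\delta=c_2h^{2m},$$
where $c_2$ will be small. Then $N\to\infty$ and $n\delta h^{k-1}=c_2$. Call a cut *small* if it is less than $N$. Denote the other cuts by $r_1<\dots<r_q$, where $0\le q\le m$. Empty products below equal one.

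*Step 2: change of measure.* Under $\mathbb P$, let $\beta$ be uniform on its cube and independent of the points $X=(X_1,\dots,X_n)$. Given these, draw $w_j$ uniformly from $(U_{(r_j)},U_{(r_j+1)})$, independently for $j\le q$. Put
$$t_j=F^{-1}(w_j),\qquad\Delta=\prod_{j=1}^q(U_{(r_j+1)}-U_{(r_j)}),\qquad d\mathbb Q=\frac{\Delta}{\mathbb E\Delta}\,d\mathbb P.$$

Under $\mathbb P$ the spacings are Dirichlet distributed and independent of $\beta$. Thus
$$\mathbb E\Delta=\frac{n!}{(n+q)!},\qquad\mathbb E\Delta^2=\frac{2^q\,n!}{(n+2q)!}\le2^m(\mathbb E\Delta)^2.$$
By the Cauchy–Schwarz inequality, every event $D$ satisfies
$$\mathbb Q(D)^2\le2^m\,\mathbb P(D).\tag{17}$$

The factor $\Delta$ cancels the conditional density of $w$. Consequently, $\mathbb Q$ is normalized Lebesgue measure on
$$\Omega=\{(\beta,X,w):\ \#\{i:V_\beta(X_i)\le t_j\}=r_j\text{ for all }j\le q\}.$$

*Step 3: a good event.* Let $E\subset\Omega$ be the event on which

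1. $\|\beta\|_\infty\le\tau/2$;
2. $h^k/2\le U_{(N)}\le2h^k$;
3. $V_\beta(X_{(r+1)})^{1/2}-V_\beta(X_{(r)})^{1/2}>4\delta$ for every small cut $r$.

Condition 1 has $\mathbb Q$-probability $2^{-m-1}$. Condition 2 fails with $\mathbb P$-probability $o(1)$. If condition 2 holds and condition 3 fails at $r$, then $U_{(r)}\le1/2$ and $U_{(r+1)}-U_{(r)}\le C\delta h^{k-1}$. By (4), this has $\mathbb P$-probability at most $Cc_2$. It follows from (17) that $\mathbb Q(E)\ge2^{-m-2}$ for small $c_2$ and large $n$.

*Step 4: sliding.* Let $v(w)\in\mathbb R^{m+1}$ be the coefficient vector of the polynomial
$$\delta\prod_{j=1}^q(1-t/t_j),$$
and put $\beta'=\beta+v(w)$. The map $(\beta,X,w)\mapsto(\beta',X,w)$ is injective, preserves Lebesgue measure, and moves the mode by $\delta$.

On $E$ we have $w_j\ge h^k/2$, so $t_j\ge ch^2$. For small $c_2$ this gives
$$\|v(w)\|_\infty\le C\delta h^{-2m}=Cc_2\le\tau/2,$$
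so $\beta'$ remains in the parameter cube. Moreover $\psi_{\beta'}(t_j)=\psi_\beta(t_j)$ for every $j$. By (16), the image of $E$ lies in $\Omega$, and the sets $A_{r_j}$ are unchanged. In particular, the map preserves $\mathbb Q$ on $E$.

It remains to check a small cut $r$. The function
$$g_\beta(x,\rho)=\rho-|x-\psi_\beta(\rho^2)e_1|$$
increases in $\rho\ge0$ at rate at least $1/2$ and vanishes at $\rho=V_\beta(x)^{1/2}$. Let $\rho_*$ be the midpoint of the gap in condition 3. Then $g_\beta(X_i,\rho_*)$ exceeds $\delta$ for $i\in A_r$ and is below $-\delta$ otherwise.

Since $\rho_*^2\le t_j$ for all $j$, we have $|\psi_{\beta'}(\rho_*^2)-\psi_\beta(\rho_*^2)|\le\delta$. Replacing $\beta$ by $\beta'$ therefore changes none of these signs, and $A_r$ is unchanged.

By (b), $\mathbb Q(|\hat\theta-\theta|\ge\delta/2)\ge2^{-m-3}$. By (17), the same event has $\mathbb P$-probability at least $2^{-3m-6}$. Since $m<s/2$, this proves (15). ■

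## 5. Applications

We first apply the bounds to the contours that Fu and Wang use.

**THEOREM 2** *Let $l\ge2$ divide $n$. Over the class $\mathcal V$, the following hold.*

1. $\mathcal R(n,R_{\rm eq})\asymp l^{-(s-1)/k}+(nl)^{-(s-1)/(s-2+2k)}$.
2. *If $l\le n^{k/(s-2+k)}$, the minimax risk has order $l^{-(s-1)/k}$, whether or not the estimator is also given the contour probabilities.*

**Proof:**

1. The lower bound follows from (11) and (14). For the upper bound, take $\sigma=s$ and
$$N=\max\big\{u,\ \lceil n(nl)^{-k/(s-2+2k)}\rceil\big\},\qquad L=\lfloor N/u\rfloor.$$
Then $h^{s-1}$ has the claimed order. If $h>h_0$, a constant estimator suffices. Otherwise each band contains at least $L\ge N/(2u)$ cuts, and
$$\frac h{NL}\le\frac{2h}{nlh^{2k}}\le2h^{s-1}.$$
Since $N\ge n^{(s-2)/(s-2+2k)}$, the exponential term in Theorem 1 is negligible.

2. In this range the first term of part 1 dominates, and (14) allows the additional information. ■

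**THEOREM 3** *Let $2\le l\le n$ and $\sigma=\min(s,2l-1)$. Over the class $\mathcal V$,*
$$\min_{\#R=l-1}\mathcal R(n,R)\asymp(nl)^{-\frac{\sigma-1}{\sigma-2+k}}+n^{-\frac{2(s-1)}{s-2+2k}}.$$

**Proof:** If $\sigma=s$, the lower bound is (12). If $\sigma<s$, combine (12) with (15).

For the upper bound we may assume that $n$ is large. Since $d\le2l-2$, we have $J\le l-1$. Put
$$L_*=n^{\frac{\sigma-2}{\sigma-2+2k}},\qquad L=\min\{\lfloor(l-1)/J\rfloor,\lfloor L_*\rfloor\},\qquad N=\big\lceil n(nL)^{-\frac k{\sigma-2+k}}\big\rceil.$$
Then $N\ge L_*\ge L\ge1$ and $h\asymp(nL)^{-1/(\sigma-2+k)}$, so $h\le h_0$ for large $n$.

Place $L$ cuts in each of the $J$ bands and the remaining cuts anywhere. Since $h/(NL)=1/(nLh^{k-1})\le h^{\sigma-1}$, Theorem 1 bounds the risk by
$$C(nL)^{-(\sigma-1)/(\sigma-2+k)}.$$
If $L=\lfloor(l-1)/J\rfloor$, this has the order of the first term. Otherwise $l>L_*$, which forces $\sigma=s$ for large $n$. Substituting $L=\lfloor L_*\rfloor$ then gives the second term. ■

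**REMARK 2** To match the rate of the complete ranking, order $n^{(s-2)/(s-2+2k)}$ well-placed contours are necessary and sufficient. With equal contours, order $n$ are necessary. Table 1 illustrates the differences. Its last row comes from the next section.

*Table 1.* Exponents $e$ in the error $n^{-e}$, for $k=5$ and $s=7$.

| Information and method | $e$ |
|---|---|
| Best single point | $1/5$ |
| Average of the best points (bound of Meunier et al., 2021) | $2/7$ |
| 2 contours, optimal sizes | $1/3$ |
| 3 contours, optimal sizes | $1/2$ |
| Any fixed number $l\ge4$ of contours, optimal sizes | $3/5$ |
| $n^{1/3}$ contours, equal sizes | $2/5$ |
| $n^{1/3}$ contours with optimal sizes, or the complete ranking | $4/5$ |
| Complete ranking of a regular grid | at most $12/35$ |

## 6. Curse of the Regular Grid

We now allow other designs. The estimator receives the points and the sign of $V(x)-V(x')$ for every pair of them, including ties.

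**THEOREM 4** *Over the class $\mathcal V$, the following hold.*

1. *For every deterministic or random design of $n$ points chosen independently of $V$, the minimax risk is at least $c\,n^{-2(s-1)/(s-2+2k)}$. Independent uniform points attain this order.*
2. *If the design is the intersection of $S$ with a translate of $n^{-1/k}\mathbb Z^k$, and $n$ is large, the minimax risk is at least $c\,n^{-2(s-1)/(sk)}$.*

**Proof:**

1. Attainment is Theorem 2 with $l=n$. For the lower bound, use (10) with $x_0$ uniform on $[-1/(5\sqrt k),1/(5\sqrt k)]^k$. Divide this cube into cubic cells of side $h\asymp n^{-2/(s-2+2k)}$, with $h\le1/20$, and put $\delta=ch^{s-1}$.

   Condition on the design. Each point is within distance $h$ of at most $C$ cells. Hence at least three quarters of the cells have at most $Cnh^k$ points within distance $h$.

   For distinct points $x,x'$ with perpendicular bisector $\Pi$,
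   $$|V_{x_0,0}(x)-V_{x_0,0}(x')|=2|x-x'|\operatorname{dist}(x_0,\Pi).$$
   The tilt is $C\delta$-Lipschitz. It can therefore alter their comparison only if $\operatorname{dist}(x_0,\Pi)\le C\delta$ and both points lie within $h$ of $x_0$. In each of the cells just described, the fraction of such centers $x_0$ is at most
   $$C(nh^k)^2\delta/h\le1/4,$$
   provided $c$ is small. Thus $V_{x_0,0}$ and $V_{x_0,\delta}$ give the same data with probability at least $1/2$ over $x_0$ and the design. Averaging the triangle inequality in (a) over $x_0$ gives risk at least $\delta/8$.

2. Put $g=n^{-1/k}$ and choose a grid point $x_0$ with $|x_0|\le1/5$. On the grid, $|x-x_0|^2$ is an integer multiple of $g^2$. Take $h=g^{2/s}/20$ and $\delta=c_0h^{s-1}/2$.

   The tilts in $V_{x_0,\delta}$ and $V_{x_0,2\delta}$ are smaller than $g^2/2$ in absolute value. Both functions therefore order the grid first by $|x-x_0|^2$, and then by $\langle x-x_0,e_1\rangle\chi((x-x_0)/h)$. They give identical data, and their modes are $\delta/2$ apart. Apply (a). ■

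Since $sk-(s-2+2k)=(s-2)(k-1)$, the grid loses a power of $n$ whenever $k\ge2$. Bergstra and Bengio (2012) explained an advantage of random search over grids by low effective dimension. The advantage here has a different source and occurs for nearly spherical densities: random points produce informative near ties, whereas squared distances from a grid point are either equal or well separated.

## 7. Discussions and Conclusions

The contours contain much more information about the mode than a single point of the top contour reveals. For $l\le n^{k/(s-2+k)}$, the error $l^{-1/k}$ of the AMLE can be reduced to $l^{-(s-1)/k}$ without another evaluation of $f$. No use of the discretized distribution improves that order on $\mathcal V$. Concentrating the cuts near the mode does better, but for fixed $l$ smoothness beyond $2l-1$ brings no further gain.

The constants depend on the dimension, and the estimator uses $s$ and $M$. We make no claim about its performance at practical sample sizes. The lower bounds exclude individual density values, contour sizes chosen from those values, and repeated narrowing of the sampling box.

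Two problems remain open here. One is the optimal rate with contour probabilities when $l>n^{k/(s-2+k)}$. The other is the best design when there are too few contours to match the complete ranking.
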